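# The Breakdown Limit in Optimal Semiconductor Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

The largest drive current of a device that has to block a given voltage is studied in the stationary drift diffusion model with equal constant mobilities. Breakdown is modeled by a pointwise bound on the electric field. Upper bounds valid for every doping profile are proved on Lipschitz domains. For diodes without recombination at large blocking voltage they take the form of an ideal diode law with a series resistance. For square and cubic diodes of this kind, with length matched to the blocking voltage, laminated profiles attain the order of the bound as the critical field tends to infinity, while one dimensional designs fall short by an unbounded factor. In this geometry the exact asymptotic constant is found among designs that are depleted when blocking, and among all designs in an additional high voltage limit.

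**Key words.** Semiconductor design, drift diffusion, breakdown voltage, on-resistance, optimal bounds, superjunction.

**AMS(MOS) subject classification.** 35J57, 35Q81, 49J20, 82D37.

## 1 Introduction

A semiconductor switch should carry a large current at a small voltage in one state, and withstand a large voltage with little leakage in the other. These demands compete, and the doping profile is the main means of reconciling them.

In applied mathematics, doping design has been treated as an optimal control problem for the drift diffusion (DD) model [HP02, BP03, PTT15]. Hinze and Pinnau [HP05] name more drive current and less leakage as its goals. They prove local quadratic convergence of Newton's method and use it to raise the current of a one dimensional diode. Such local methods improve a reference profile, but do not tell how much any profile could achieve. Their model also omits impact ionization [HP05, Remark 1.1], which is justified only while the electric field stays below a critical value $E$.

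Engineers have studied the consequences of this field constraint for particular families of devices. For a one dimensional drift layer, the depletion approximation gives a specific on-resistance proportional to $U^2/E^3$, where $U$ is the blocking voltage [Hu79, Bal89]. This "silicon limit" was overcome by superjunctions, which consist of alternating n- and p-layers parallel to the current [Fuj97]. Their resistance decreases with the layer width until the layers deplete each other, and Kang and Udrea [KU18] derived a new material limit from this effect. All these calculations start from a prescribed geometry. They leave open whether another doping pattern could overcome the new limit as well, and we know of no proof that covers all profiles.

Here we give such a proof for the full DD system, together with matching designs. Consider a diode $\Omega$ without recombination which carries the current $I$ at forward voltage $u$, and at most $I/r$ at reverse voltage $U$. Let $\lambda$ be the scaled Debye length, $\delta^2$ the scaled intrinsic density, and $\Lambda=\log(\lambda^2E^2/\delta^2)$. The relevant quantity turns out to be

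$$I_*=\big(u-\log(1+r)\big)\,\frac{\lambda^2E^4|\Omega|}{16\,\Lambda\,U^2}.$$

Theorem 3.5 bounds $I$ by $I_*$, up to error terms stated there, for every doping profile and every Lipschitz domain that is large on the scale $1/E$, provided that $U$ is large. Theorem 3.3 gives a bound for any number of contacts and includes recombination.

For a square or cube of side $L$ with $U=EL/\sqrt2$, and fixed $u$ and $r$ with $1\le r<e^u-1$, we obtain the following.

- If $E\to\infty$ with $\lambda,\delta,L$ fixed, the optimal current has the order $I_*\asymp E^2/\log E$. One dimensional designs reach only $O(E)$.
- In the same limit, the optimum over designs that are depleted in the blocking state is $(1+o(1))I_*$.
- If $\Lambda\to\infty$ and $\log U/\Lambda\to\infty$, the optimum over all designs is $(1+o(1))I_*$.

Our optimal profiles combine the superjunction idea with thin doped sheets as in [Döh72] and with Shockley's long diode [Sho49]. Proving bounds with null Lagrangians and attaining them by laminates is a strategy from the theory of composites [Mil02]. The main difficulty here is that a small leakage current does not force depletion: an arbitrary profile may keep floating charged regions of any shape.

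The rest of this section fixes the model, and Section 2 states the design problem. The upper bounds are proved in Section 3 and the optimal profiles are constructed in Section 4. Section 5 treats one dimensional devices and collects the consequences for the optimal current.

### 1.1 The Drift Diffusion Model

We use the scaled system of [HP05], with the opposite sign convention for the potential $V$:

$$\begin{aligned}
\operatorname{div}J_n&=R, & J_n&=\nabla n-n\nabla V,\\
\operatorname{div}J_p&=-R, & J_p&=-(\nabla p+p\nabla V),\\
\lambda^2\Delta V&=n-p-C.
\end{aligned}\tag{1.1}$$

On an Ohmic contact $\Gamma_l$ with constant applied voltage $U_l$ we impose

$$np=\delta^4,\qquad n-p=C,\qquad V=U_l+\log(n/\delta^2).$$

On the rest of the boundary the normal components of $J_n$, $J_p$ and $\nabla V$ vanish. We assume throughout:

- **A.1** $\Omega\subset\mathbb R^d$, $d\le3$, is a bounded Lipschitz domain. The finitely many contacts have positive surface measure and positive mutual distances.
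- **A.2** $C\in H^1(\Omega)\cap L^\infty(\Omega)$.
- **A.3** $R=R_1(n,p)(np-\delta^4)$ with a continuous function $R_1\ge0$.

We write $d_\Omega(x)=\operatorname{dist}(x,\partial\Omega)$ and fix a length $\ell_\Omega>0$ such that

$$|\{x\in\Omega: d_\Omega(x)<t\}|\le t\,|\Omega|/\ell_\Omega\qquad\text{for all }t>0.\tag{1.2}$$

For a cube of side $L$ one can take $\ell_\Omega=L/(2d)$.

### 1.2 Properties of the State System

A *state* is a weak solution with $V,\log n,\log p\in H^1(\Omega)\cap L^\infty(\Omega)$. For $R=0$ a state exists for all applied voltages, see [Mar86] or [HP05, Proposition 1.4]. It need not be unique.

Define the quasi-Fermi potentials by $n=\delta^2e^{V-\phi}$ and $p=\delta^2e^{\hat\phi-V}$. Both equal $U_l$ on $\Gamma_l$. Let $I_l$ be the current entering through $\Gamma_l$. If $f,g\in H^1(\Omega)$ both equal a constant $c_l$ on each $\Gamma_l$, then

$$\sum_l c_lI_l=\int_\Omega n\nabla\phi\cdot\nabla f+p\nabla\hat\phi\cdot\nabla g+R\,(g-f).\tag{1.3}$$

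Since $R$ has the sign of $\hat\phi-\phi$, testing with truncations of $\phi$ and $\hat\phi$ gives

$$\min_lU_l\le\phi,\hat\phi\le\max_lU_l.\tag{1.4}$$

The dissipated power is a sum of three nonnegative terms,

$$\mathcal P=\sum_lU_lI_l=\int_\Omega n|\nabla\phi|^2+p|\nabla\hat\phi|^2+R\,(\hat\phi-\phi).$$

A common constant may be added to $V$ and all $U_l$. The map $(V,n,p,C,U_l)\mapsto(-V,p,n,-C,-U_l)$ preserves the form of the system, so each estimate for electrons has a counterpart for holes.

## 2 The Optimization Problem

A *design* consists of a doping profile and two of its states, a conducting state $(V_0,n_0,p_0)$ and a blocking state $(V_1,n_1,p_1)$, such that

$$|\nabla V_0|\le E,\qquad|\nabla V_1|\le E\qquad\text{a.e. in }\Omega.\tag{2.1}$$

Let $u$ and $U$ be the differences between the largest and smallest applied voltage in the conducting and the blocking state, respectively. We set

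$$\Lambda=\log\frac{\lambda^2E^2}{\delta^2},\qquad H=\Lambda-\frac u2,\qquad N_{\rm off}=\frac1{\lambda^2E^2|\Omega|}\int_\Omega(n_1+p_1).$$

We call a design *depleted* if $N_{\rm off}\le\Lambda^{-2}$. Diodes are described by a further assumption.

- **A.4** $R=0$ and there are two contacts. The anode is grounded. The cathode has the voltage $-u<0$ in the conducting state and $U>0$ in the blocking state.

Under **A.4** the electron and hole currents are conserved separately. The electron currents $I_n,i_n>0$ of the two states satisfy

$$-\int_\Omega n_0\nabla\phi_0\cdot\nabla F=I_nF_c,\qquad\int_\Omega n_1\nabla\phi_1\cdot\nabla F=i_nF_c\tag{2.2}$$

for all $F\in H^1(\Omega)$ which vanish on the anode and equal a constant $F_c$ on the cathode. The drive current is $I=I_n+I_p$ and the leakage current is $i=i_n+i_p$. For a given ratio $r\ge1$ we study

$$I_{\max}=\sup\{\,I:\ \text{designs with } I\ge r\,i\,\}.\tag{2.3}$$

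**Remark 2.1.** As in [HP05], the optimization runs over profiles together with their states. We use no penalty term and leave the doping on the contacts free. The upper bounds therefore apply to every more restricted class of profiles.

**Remark 2.2.** Multiply lengths by $E$ and divide densities by $\lambda^2E^2$. Currents and powers are then divided by $\lambda^2E^{4-d}$. In all proofs we may thus assume

$$\lambda=E=1,\qquad\delta^2=e^{-\Lambda}.$$

## 3 Bounds for Arbitrary Doping Profiles

In this section $K$ denotes absolute constants, which may change from line to line. We fix a design with $H\ge2$, scaled as in Remark 2.2, and a number $k$ with $2\le k\le\sqrt{\ell_\Omega}$. We abbreviate

$$D_j=\int_\Omega n_j|\nabla\phi_j|^2,\qquad\mathcal A=\frac1{32H}+K\Big(\frac{\log H}{H^2}+\frac1k\Big).$$

The theorems are stated in the original variables.

### 3.1 The Removable Charge

The doping cancels in the difference of the two Poisson equations. For $0\le f\in H^1_0(\Omega)$ and any constant vector $\xi$ this gives

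$$\int f(n_0-p_0)\le\int fn_1+\int(\nabla V_1-\xi-\nabla V_0)\cdot\nabla f.\tag{3.1}$$

This limits the number of electrons that can be present in the conducting state and absent in the blocking state.

**Lemma 3.1.** *There is a Lipschitz function $\bar V$ with $\bar V=V_1$ near $\partial\Omega$, $|\bar V-V_1|\le2k$ and $|\nabla\bar V|\le3$ which has the following property. If $\chi\in H^1(\Omega)$, $0\le\chi\le1$, and $T=\int(\chi n_1+|\nabla\chi|)$, then*

$$\int\chi n_0\le K|\Omega|+3T,\tag{3.2}$$

$$\int\chi n_0|\nabla\bar V|^2\le\mathcal A|\Omega|+KT,\tag{3.3}$$

$$\int_{\{n_0>e^{2k}\}}\chi n_0\le K\big(|\Omega|/k+D_0+T\big).\tag{3.4}$$

*Proof:* Shift the conducting voltages into $[-u/2,u/2]$. By (1.4), $n_0\le e^{V_0-H}$ and $p_0\le e^{-V_0-H}$. Put $h=H-\log H\ge H/2$ and

$$\theta=\min\{1,(V_0+h)_+/(2h)\}.$$

Since $se^{-s}\le1/e$, both $(1-\theta)n_0$ and $\theta p_0$ are at most $1/(2eHh)$. Hence

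$$n_0\le\theta(n_0-p_0)+H^{-2}.$$

Completing the square gives

$$(\nabla V_1-\xi-\nabla V_0)\cdot\nabla\theta\le\frac{|\nabla V_1-\xi|^2}{8h}.$$

Let $|\xi|\le1$, and let $\eta\ge0$ be Lipschitz and zero on $\partial\Omega$. Then (3.1) with $f=\eta\chi\theta$ yields

$$\int\eta\chi n_0\le\int\eta\Big(\frac{|\nabla V_1-\xi|^2}{8h}+\frac1{H^2}\Big)+3\int|\nabla\eta|+3\int\eta\,(\chi n_1+|\nabla\chi|).\tag{3.5}$$

The function $\eta_\epsilon=\min\{1,d_\Omega/\epsilon\}$ satisfies $\int|\nabla\eta_\epsilon|\le|\Omega|/\ell_\Omega$ by (1.2). Taking $\xi=0$, $\eta=\eta_\epsilon$ and $\epsilon\to0$ proves (3.2). Taking instead $\eta=\eta_\epsilon\min\{1,(4-d_\Omega/k)_+\}$ and using $k/\ell_\Omega\le1/k$, we get

$$\int_{\{d_\Omega\le3k\}}\chi n_0\le K|\Omega|/k+3T.\tag{3.6}$$

Let $\rho\ge0$ be an even mollifier supported in the ball of radius $k$, with $\int|\nabla\rho|\le K/k$. Then

$$\bar V=V_1+\min\{1,(d_\Omega/k-2)_+\}\,(\rho*\rho*V_1-V_1)$$

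has the stated pointwise properties. For $d_\Omega(x)>2k$ let $\xi(x)=(\rho*\nabla V_1)(x)$. By (2.1),

$$\int\rho(x-y)\,|\nabla V_1(y)-\xi(x)|^2\,dy\le1-|\xi(x)|^2.$$

Thus (3.5) with $\eta=\rho(x-\cdot)$ shows that on $\{d_\Omega>2k\}$

$$\rho*(\chi n_0)\le\frac{1-|\xi|^2}{8h}+\frac1{H^2}+\frac Kk+3\rho*(\chi n_1+|\nabla\chi|).$$

On $\{d_\Omega>3k\}$ we have $|\nabla\bar V|^2=|\rho*\xi|^2\le\rho*|\xi|^2$. Since $|\xi|^2(1-|\xi|^2)\le1/4$,

$$\int_{\{d_\Omega>3k\}}\chi n_0|\nabla\bar V|^2\le\int_{\{d_\Omega>2k\}}|\xi|^2\,\rho*(\chi n_0)\le\Big(\frac1{32h}+\frac1{H^2}+\frac Kk\Big)|\Omega|+3T.$$

Together with (3.6) this proves (3.3).

Finally, let $\Theta(s)=\min\{1,(s/k-1)_+\}$ and use (3.1) with $\xi=0$ and $f=\eta_\epsilon\chi\,\Theta(\log n_0)$. Where $f>0$ we have $p_0\le n_0/2$. Moreover,

$$\int|\nabla\Theta(\log n_0)|\le\frac1k\int_{\{n_0>1\}}(1+|\nabla\phi_0|)\le\frac{2|\Omega|+D_0}k.$$

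Letting $\epsilon\to0$ gives (3.4). ∎

### 3.2 The Series Resistance

We now construct a trial potential for the conductivity $n_0$. It follows $\bar V$ where the blocking state has lost its electrons, and $\phi_1$ where it has kept them.

**Proposition 3.2.**

*(a) There is $w\in H^1(\Omega)$ with $w\le\phi_1$ in $\Omega$ and $w=\phi_1$ on the contacts such that*

$$\int n_0|\nabla w|^2\le\mathcal A|\Omega|+KD_0+Ke^{8k}D_1.$$

*(b) There is $w\in H^1(\Omega)$ with $w\le\phi_1$ in $\Omega$ and $w\ge\phi_1-5k$ on the contacts such that*

$$\int n_0|\nabla w|^2\le\mathcal A|\Omega|+KD_0+D_1+K\int n_1.$$

*Proof:* Let

$$M(s)=\begin{cases}e^ks,&s\le e^{-k},\\1,&e^{-k}\le s\le e^{2k},\\e^{-2k}s,&s\ge e^{2k}.\end{cases}$$

Then $e^{-2k}s\le M(s)\le e^ks$ and $M(s)\le\max\{1,s\}$. Define

$$w=\min\big\{\phi_1,\ \bar V-\log\big(M(n_0)/\delta^2\big)\pm4k\big\},$$

with the upper sign in (a) and the lower sign in (b). On the contacts $n_0=n_1$ and $\bar V=V_1$, so there the second entry equals $\phi_1+\log(n_0/M(n_0))\pm4k$. This gives the boundary values. Put

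$$G=\{w<\phi_1\}=\big\{n_1<M(n_0)\,e^{V_1-\bar V\mp4k}\big\}.$$

Outside $G$ we have $\nabla w=\nabla\phi_1$ a.e., with $n_0\le e^{8k}n_1$ in (a) and $n_0\le n_1$ in (b). This set contributes at most $e^{8k}D_1$ or $D_1$, respectively.

Choose $\chi=\Theta\big(\log(\max\{1,n_0\}/n_1)\big)$ in (a) and $\chi\equiv1$ in (b). In (a) we have $n_1<e^{-2k}\max\{1,n_0\}$ on $G$, so $\chi=1$ on $G$ in both cases.

On $G$ we have $\nabla w=\nabla\bar V$ where $e^{-k}\le n_0\le e^{2k}$, and $|\nabla w|\le4+|\nabla\phi_0|$ elsewhere. The integral of $n_0$ over $\{n_0<e^{-k}\}$ is at most $|\Omega|/k$. Hence (3.3) and (3.4) give

$$\int_Gn_0|\nabla w|^2\le\mathcal A|\Omega|+KD_0+KT.$$

In (b), $T=\int n_1$ and the proof is complete.

In (a), $\nabla\chi$ vanishes a.e. outside $\{n_1>e^{-2k}\}$. Therefore

$$\int|\nabla\chi|\le\frac1k\int\Big(2+1_{\{n_0>1\}}|\nabla\phi_0|+1_{\{n_1>e^{-2k}\}}|\nabla\phi_1|\Big)\le\frac{4|\Omega|+D_0+e^{2k}D_1}k.$$

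Where $\chi>0$ we have $n_1\le e^{-k}(1+n_0)$, so (3.2) gives $\int\chi n_1\le e^{-k}(K|\Omega|+3T)$. As $3e^{-k}<1/2$, it follows that $T\le K(|\Omega|/k+D_0+e^{2k}D_1)$. ∎

**Theorem 3.3.** *Assume **A.1–A.3** and consider a design with $H\ge2$. Let $\mathcal P_0,\mathcal P_1$ be the powers dissipated in its two states. Let $S=\sum_lU_l^{(1)}I_l^{(0)}$ pair the blocking voltages with the conducting currents. Then, for $2\le k\le\sqrt{E\ell_\Omega}$,*

$$S^2\le\mathcal P_0\Big[\lambda^2E^4|\Omega|\Big(\frac1{16H}+K\frac{\log H}{H^2}+\frac Kk\Big)+K\mathcal P_0+Ke^{8k}\mathcal P_1+\delta^4e^uU^2\!\int_\Omega R_1(n_0,p_0)\Big].$$

For a transistor without gate current, $|S|$ is the switched power, that is, the blocked drain–source voltage times the drive current. The theorem then bounds it in terms of the volume, the losses and the recombination coefficient.

*Proof:* Take $w$ from Proposition 3.2(a) and its counterpart $\hat w$ for holes. Truncate both to the range of the blocking voltages, so that $|w-\hat w|\le U$. Insert them into (1.3) for the conducting state. In that state (1.4) gives

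$$R^2\le R_1\delta^4e^u\,R\,(\hat\phi_0-\phi_0).$$

The claim follows from the Cauchy–Schwarz inequality. ∎

### 3.3 The Bound for Diodes

In a diode, part of the forward voltage is spent on the barrier that keeps the leakage small. The next lemma locates this loss, so that it can be added to the resistive one.

**Lemma 3.4.** *Assume **A.4**. For $0<t<U$ and $\vartheta=1-e^{-t}$,*

$$\int_{\{\phi_1<t\}}n_0|\nabla\phi_0|^2\ge I_n\log(1+\vartheta I_n/i_n).$$

*Proof:* By (1.4), $\phi_0,\hat\phi_0\le0\le\phi_1,\hat\phi_1$. On $\{V_0>V_1\}$ we thus have $n_0>n_1$ and $p_0<p_1$. Testing the difference of the Poisson equations with $(V_0-V_1)_+$ shows that $V_0\le V_1$.

Let $X=e^{-\phi_0}-1\ge0$ and $Y=1-e^{-\phi_1}\ge0$. Using (2.2) with $F=\min\{Y,\vartheta\}$ we obtain

$$\int_{\{Y<\vartheta\}}\delta^2e^{V_0}|\nabla Y|^2\le\int_{\{Y<\vartheta\}}\delta^2e^{V_1}|\nabla Y|^2=\vartheta i_n.$$

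Put $X_*=\vartheta I_n/i_n$ and define $\gamma>0$ by $\gamma\vartheta^2=X_*^2/(1+X_*)$. The function $\log(1+s)+\gamma\vartheta^2/s$ attains its minimum $m_*$ over $s>0$ at $s=X_*$. For $0<\epsilon<m_*$ let

$$F=\min\Big\{m_*-\epsilon,\ \log(1+X)+\frac{\gamma Y^2}{X+\epsilon}\Big\}.$$

This function vanishes on the anode. Since $\log(1+X)\ge\log(1+X+\epsilon)-\epsilon$, it equals $m_*-\epsilon$ on $\{Y\ge\vartheta\}$ and on the cathode. With $Z=Y/(X+\epsilon)$, (2.2) gives

$$\begin{aligned}I_n(m_*-\epsilon)&=\int_{\{F<m_*-\epsilon\}}\delta^2e^{V_0}\Big(\frac{|\nabla X|^2}{1+X}+\gamma\big(2Z\nabla X\cdot\nabla Y-Z^2|\nabla X|^2\big)\Big)\\&\le\int_{\{\phi_1<t\}}n_0|\nabla\phi_0|^2+\gamma\vartheta i_n.\end{aligned}$$

Let $\epsilon\to0$ and note that $I_nm_*-\gamma\vartheta i_n=I_n\log(1+X_*)$. ∎

**Theorem 3.5.** *There are absolute constants $K$ and $K_0$ with the following property. Assume **A.1–A.4**, $H\ge2$, $U\ge\max\{K_0,u^2\}$ and $E\ell_\Omega\ge K_0$. Then every design with $I\ge ri$, $r\ge1$, satisfies*

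$$I\le\Big(u-\log(1+r)+\frac1U\Big)\frac{\lambda^2E^4|\Omega|}{U^2}\Big(\frac1{16H}+K\varepsilon\Big),$$

*where*

$$\varepsilon=\frac{\log H}{H^2}+U^{-1/4}+(E\ell_\Omega)^{-1/2}+\min\Big\{\frac1{\log(rU/u)},\,N_{\rm off}\Big\}.$$

*Proof:* Note that $rU/u\ge\sqrt U$. We use Proposition 3.2 with one of two choices:

- part (a) with $k=\min\{\tfrac1{16}\log(rU/u),\sqrt{\ell_\Omega}\}$;
- part (b) with $k=\min\{\sqrt U,\sqrt{\ell_\Omega}\}$.

Both give $k\ge2$ if $K_0$ is large.

Let $t=\sqrt U$ and $\mathcal E_n=\int n_0|\nabla w|^2$. The function $F=\min\{(w-t)_+,U-6t\}$ vanishes on the anode and equals $U-6t$ on the cathode. Because $w\le\phi_1$, its gradient vanishes a.e. on $\{\phi_1<t\}$. By (2.2),

$$(U-6t)^2I_n^2\le\mathcal E_n\int_{\{\phi_1\ge t\}}n_0|\nabla\phi_0|^2.$$

Since $D_0=uI_n$, Lemma 3.4 now gives

$$uI_n\ge I_n\log(1+\vartheta I_n/i_n)+(U-6t)^2I_n^2/\mathcal E_n.$$

The same holds for holes, with the roles of the contacts exchanged. The right hand side is convex and homogeneous of degree one in $(I_n,i_n,\mathcal E_n)$, hence subadditive. Adding the two inequalities yields

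$$(U-6t)^2I\le u'(\mathcal E_n+\mathcal E_p),\qquad u'=u-\log(1+\vartheta I/i).$$

Here $0<u'\le u$, and $u'\le u-\log(1+r)+1/U$ for large $K_0$.

The total dissipated powers are $uI$ and $Ui\le UI/r$. In case (a) we thus have

$$u'(\mathcal E_n+\mathcal E_p)\le2u'\mathcal A|\Omega|+Ku^2I+Ke^{8k}uUI/r.$$

The last two terms are at most $KU^{-1/4}\,U^2I$ and can be absorbed on the left. Case (b) is the same, without the factor $e^{8k}$ and with the additional term $Ku'|\Omega|N_{\rm off}$. The better of the two estimates is the claim. ∎

## 4 Optimal Doping Profiles

Equality in the proof of Lemma 3.1 requires $|\xi|^2=1/2$ and $\nabla V_1=\xi+2\nabla V_0$. We realize these relations by a laminate.

**Theorem 4.1.** *Let $d\in\{2,3\}$ and $\Omega=(0,L)\times(0,B)^{d-1}$, with anode $\{x_1=0\}$ and cathode $\{x_1=L\}$. Assume **A.4** and $U=EL/\sqrt2$. Fix $u>0$, $1\le r<e^u-1$ and $\epsilon>0$.*

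*There is $\Lambda_0=\Lambda_0(u,r,\epsilon)$ such that, whenever $\Lambda\ge\Lambda_0$, $EL\ge\Lambda^{20}$ and $EB\ge\Lambda^2$, there is a depleted design with smooth doping profile and*

$$I\ge ri,\qquad I\ge(1-\epsilon)I_*.$$

The proof occupies this section. We prescribe the blocking potential, read off the doping, and then estimate the conducting state.

It suffices to treat $d=2$, with coordinates $(x,y)$, and an arbitrary sequence of admissible parameters with $\Lambda\to\infty$. Fix $0<\beta<1/\sqrt8$ and $r<r'<e^u-1$, and put

$$j_*=u-\log(1+r'),\qquad b=r'/j_*.$$

The constants $K,c>0$ may now depend on $u,\beta,r'$.

### 4.1 The Laminate

Let $\omega(y)$ be the periodic solution of

$$-\omega''=N-P,\qquad N=\delta^2e^\omega,\quad P=\delta^2e^{-\omega},$$

which has its maximum at $0$ and satisfies $\max|\omega'|=\beta$. Let $a$ be its half period, so that $\omega(a-y)=-\omega(y)$.

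The first integral $\omega'^2/2+N+P=\beta^2/2+2\delta^2$ gives $\omega(0)=\Lambda+O(1)$ and $a=2\Lambda/\beta+O(1)$. Hence $\omega=\Lambda-\beta y+O(1)$ on $[0,a]$. Using also $\int_0^{a/2}(N-P)=\beta$, we find

$$N\asymp e^{-\beta y},\qquad P\asymp e^{-\beta(a-y)},\qquad q:=\int_0^aN=\int_0^aP=\beta+o(1).\tag{4.1}$$

After changing $\beta$ by $o(1)$, we may assume that $B/a$ is an integer. We work on the cell $(0,L)\times(0,a)$ with insulating sides, and extend all functions by even reflection in $y$. Currents refer to one cell until the end of the proof.

Put $\bar N=q/a$. Let $c_n,c_p$ be the solutions with mean zero of the Neumann problems

$$-c_n''=N-\bar N,\qquad-c_p''=P-\bar N\qquad\text{on }(0,a).$$

They are $O(a)$ and their derivatives are $O(1)$. We use the scales

$$\kappa=\Lambda^{-4},\quad s_0=\Lambda^{-10},\quad s_*=\kappa^2/\bar N\asymp\Lambda^{-7},\quad\ell=bs_0L,\quad\ell_\pm=\ell\pm\kappa^{-2}.$$

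Note that $\kappa^{-2}\ll\ell\ll L$. On $[0,L/2]$ choose two smooth functions.

- $\Psi$ is convex and equals $\xi\sinh(\kappa x)/(2\kappa\cosh\kappa\ell)$ on $[0,\ell]$. It has slope $\xi$ on $[\ell+1/\kappa,L/2]$, and $|\Psi^{(j)}|\le K\kappa^{j-1}$ for $j=2,3,4$. The number $\xi=1/\sqrt2+o(1)$ is fixed by $\Psi(L/2)=U/2$.
- $m$ is nondecreasing, with $m=0$ on $[0,\ell-1/\kappa]$, $m(\ell)=\kappa$ and $m=1$ on $[\ell_+,L/2]$. It satisfies $|m'|\le K\kappa^2$ and $|m''|\le K\kappa^3$.

Set

$$\alpha=\Psi''/\bar N,\qquad\sigma=\frac{\alpha}{1-e^{-\Psi}},\qquad s_n=s_0+m,\qquad s_p=s_0+m+\sigma.$$

On $[0,\ell]$ we have $\sigma=s_*\Psi/(1-e^{-\Psi})\ge s_*$, which is smooth up to $x=0$.

Let $\tau(y)\in[0,1]$ be smooth, with $\tau=1$ on $[0,a/3]$, $\tau(a-y)=1-\tau(y)$ and $|\tau'|\le K/a$. For $x\le L/2$ define

$$W=\omega+\tau\log s_n-(1-\tau)\log s_p,\qquad\psi=\Psi+m\omega-\alpha c_p,\qquad V_1=W+\psi.$$

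These functions extend smoothly to the whole cell by

$$W(L-x,a-y)=-W(x,y),\qquad\psi(L-x,a-y)=U-\psi(x,y).$$

Accordingly we put $s_n(L-x)=s_p(x)$ and $s_p(L-x)=s_n(x)$. Then $\psi=0$ on the anode and $\psi=U$ on the cathode.

Charge neutrality will require $\Delta V_1=0$ on the contacts. To obtain it, add to $W$ the term $-\tfrac12x^2\zeta_0(x/\epsilon_0)\,\Delta V_1(0,y)$ and its antisymmetric mirror image, where $\zeta_0$ is a cutoff equal to one near $0$. For small $\epsilon_0$ this term has $C^1$ norm below $e^{-\Lambda}/L$. It does not change $\psi$, and only $C^1$ information on $W$ enters the estimates, so we suppress it.

The reference densities $n_W=\delta^2e^W$ and $p_W=\delta^2e^{-W}$ satisfy, by (4.1),

$$\begin{aligned}n_W&=s_nN+O(e^{-\Lambda/2}),&n_W&\ge cs_nN,\\p_W&=s_pP+O(e^{-\Lambda/2}),&p_W&\ge cs_pP.\end{aligned}\tag{4.2}$$

**Lemma 4.2.** *For large $\Lambda$ we have $|\nabla W|\le\beta+o(1)$ and $|\nabla V_1|<1$. Moreover $\partial_xV_1\ge0$ everywhere, and $\partial_xV_1\ge c$ for $\ell\le x\le L-\ell$.*

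*Proof:* By symmetry let $x\le L/2$. Since $\tau'\log s_n$, $\tau'\log s_p$ and $\alpha c_p'$ are $o(1)$, we have $|\partial_yW|\le\beta+o(1)$ and $|\partial_yV_1|\le2\beta+o(1)$.

For $x\le\ell-1/\kappa$ we have $m=0$, $\Psi'\le\kappa(1+\Psi)$, $|\alpha'c_p|\le K\kappa^2a^2\Psi'$, and

$$0\le\frac{\sigma'}\sigma=\Psi'\Big(\frac1\Psi-\frac1{e^\Psi-1}\Big)\le\Psi'\min\Big\{\frac12,\frac1\Psi\Big\}.$$

Hence $\partial_xW=o(1)$ and $\Psi'/3\le\partial_xV_1\le\xi+o(1)$.

For $x\ge\ell-1/\kappa$ we have $\Psi'\ge c$, $\Psi\ge c/\kappa$, $s_p\ge c\kappa$ and $|s_p'|\le K\kappa^2a$. The inequality $m'^2\le2m\sup|m''|$ gives $|s_n'|/s_n\le K(\kappa^3/s_0)^{1/2}=K/\Lambda$. So $\partial_xW=o(1)$ and $\partial_xV_1=\Psi'+o(1)$.

In both regions $|\nabla V_1|^2\le\frac12+4\beta^2+o(1)<1$. ∎

### 4.2 The Blocking State

Let $n_1,p_1$ solve the linear continuity equations with potential $V_1$ and contact values $n_W,p_W$. Define

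$$C=n_1-p_1-\Delta V_1.$$

This profile is smooth and satisfies $C(L-x,a-y)=-C(x,y)$. By construction, $(V_1,n_1,p_1)$ is a state of $C$ at cathode voltage $U$.

**Lemma 4.3.** *We have $i_n=i_p\le(1+o(1))\,q/(bL)$ and $n_1+p_1\le Ks_*$. The function $f=C+\Delta W-n_W+p_W$ satisfies $|f|\le Ks_0$.*

*Proof:* By Dirichlet's principle, $i_n\le\int\delta^2e^{V_1}|\nabla v|^2$ for $v=(1-x/\ell_-)_+$. For $x\le\ell_-$ we have $s_n=s_0$ and $\Psi\le\kappa^{-1}e^{-1/\kappa}$, hence $\psi=o(1)$. Thus $i_n\le(1+o(1))qs_0/\ell$, as claimed.

The function $\tilde n=n_1-\delta^2e^{V_1-U}$ is a nonnegative solution of the electron equation with the same current. It vanishes on the cathode and is $O(s_0)$ on the anode. For $Z(x)=\int_0^a\tilde n\,dy$ we have

$$Z'=\int_0^a\tilde n\,\partial_xV_1\,dy-i_n\ge\big(\min_y\partial_xV_1\big)Z-i_n,\qquad Z(L)=0.$$

Integrating backwards and using Lemma 4.2 gives $Z\le Ki_n(\ell+1)\le Ks_0$.

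The drift is bounded by one. The local maximum estimate up to the boundary [GT01, Theorem 8.25] therefore bounds $\tilde n$ on a unit ball by a constant times the sum of its $L^2$ norm and its largest contact value on the doubled ball. Hence

$$\sup\tilde n\le K(s_0\sup\tilde n)^{1/2}+Ks_0,$$

so $\tilde n\le Ks_0$. By symmetry, $p_1=p_We^{-\psi}+O(s_0)$.

Now let $x\le L/2$. Since $\psi\le U/2+Ka$, we have $n_1=O(s_0)$. We claim that

$$p_1=\sigma e^{-\Psi}P+O(s_0).$$

For $x\ge\ell-1/\kappa$ this holds because $\psi,\Psi\ge c/\kappa$. For smaller $x$ it follows from (4.2), from $\sigma e^{-\Psi}=s_*\Psi/(e^\Psi-1)$, and from $|\psi-\Psi|\le Ks_*a\Psi=o(1)$, since $s_*^2a\le s_0$. In particular $p_1\le Ks_*$.

Finally,

$$-\Delta\psi=m(N-P)-\alpha P-m''\omega+\alpha''c_p,$$

and the last two terms are $O(\kappa^3a^2)=O(s_0)$. Therefore

$$f=n_1-p_1-\Delta\psi-n_W+p_W=\big(\sigma(1-e^{-\Psi})-\alpha\big)P+O(s_0)=O(s_0).$$

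The right half of the cell follows by symmetry. ∎

### 4.3 The Conducting State

Let $(V_0,n_0,p_0)$ be any state of $C$ on the cell at cathode voltage $-u$, and write $\phi,\hat\phi\in[-u,0]$ for its quasi-Fermi potentials. The function $g=V_0-W$ equals $0$ on the anode and $-u$ on the cathode, and solves

$$\Delta g=n_W(e^{g-\phi}-1)-p_W(e^{\hat\phi-g}-1)-f.\tag{4.3}$$

**Lemma 4.4.** *The function $g$ is uniformly bounded, and*

$$\mathcal P_0=uI\le K/L,\qquad\|\nabla g\|_\infty\to0,\qquad\sup_z\int_{B_1(z)}|n_0-n_W|\to0,$$

*where $B_1(z)$ is the part of the unit ball about $z$ that lies in the cell.*

*Proof:* We have $s_p\ge s_*$ on $[0,L-\ell]$ and $s_n\ge s_*$ on $[\ell,L]$. Let $\eta(x)$ decrease smoothly from $1$ to $0$ on $[L/3,2L/3]$, with $|\eta''|\le K/L^2$. Put

$$\mathcal B=2-s_*\big(\eta c_p+(1-\eta)c_n\big)=2+o(1).$$

By (4.2) and $s_*\bar N=\kappa^2$,

$$-\Delta\mathcal B+n_W+p_W\ge\kappa^2/2.$$

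For large $\Lambda$ we have $|f|\le\kappa^2/(2\Lambda)$, and both $e^{\mathcal B/\Lambda}-1$ and $1-e^{-\mathcal B/\Lambda}$ exceed $1/\Lambda$. So $\mathcal B/\Lambda$ is a supersolution of (4.3) and $-u-\mathcal B/\Lambda$ is a subsolution. The right hand side of (4.3) increases with $g$, so $g$ lies between them.

Consequently $n_0\asymp n_W$ and $p_0\asymp p_W$. Dirichlet's principle for $e^{-\phi}$ and $e^{\hat\phi}$, with trial functions affine in $x$, gives $I\le K/L$.

Extend $g$ evenly in $y$, and across each contact by odd reflection about its contact value. Let $z_\Lambda$ be any points of the cell. Since $\Delta g$ is bounded, a subsequence of $g(z_\Lambda+\cdot)$ converges in $C^1_{\rm loc}(\mathbb R^2)$ to a bounded function $g_\infty$.

Suppose that $(n_W+p_W)(z_\Lambda)\to0$. As $W$ is uniformly Lipschitz, all densities then tend to zero locally uniformly. Thus $g_\infty$ is harmonic, hence constant.

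Otherwise one of the two densities stays above a positive constant along a subsequence. The two cases are symmetric, so let $n_W(z_\Lambda)\ge c$. The distance of $z_\Lambda$ from the contacts then tends to infinity. Along a further subsequence the translates of $n_W$ converge locally uniformly to some $n_\infty>0$, and those of $p_W=\delta^4/n_W$ to zero. Since $\mathcal P_0\to0$, the translates of $\phi$ converge in $L^2_{\rm loc}$ to a constant $\phi_\infty$. Hence

$$\Delta g_\infty=n_\infty(e^{g_\infty-\phi_\infty}-1).$$

The function $(g_\infty-\phi_\infty)^2$ is bounded and subharmonic in the plane, so it is constant. The equation then forces $g_\infty=\phi_\infty$.

In all cases $\nabla g(z_\Lambda)\to0$, and both $n_0-n_W$ and $p_0-p_W$ tend to zero in $L^1(B_1(z_\Lambda))$. ∎

By Lemmas 4.2–4.4, the two states form a depleted design for large $\Lambda$. It remains to estimate its drive current.

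*Proof of Theorem 4.1:* Put $j=I_nL/q$ and $\bar\phi(x)=q^{-1}\int_0^aN\phi\,dy$. For almost every $x$,

$$I_n=-\int_0^an_0\,\partial_x\phi\,dy=\int_0^an_We^g\,\partial_xe^{-\phi}\,dy.\tag{4.4}$$

*The region $\ell_+<x<L-\ell_+$.* Here $n_0\asymp N$. Lemma 4.4 and the decay in (4.1) give $\int|n_0-N|=o(L)$ over this region. Integrate (4.4) over it and replace $n_0$ by $N$. By the Cauchy–Schwarz inequality the error is at most $(\mathcal P_0\cdot o(L))^{1/2}=o(1)$. Thus

$$j=\bar\phi(\ell_+)-\bar\phi(L-\ell_+)+o(1).$$

*The adjacent regions.* Since $n_0\ge cs_nN$,

$$|\bar\phi(x)-\bar\phi(x')|^2\le\frac KL\int_x^{x'}\frac{dt}{s_n(t)}\qquad(x<x').$$

The right hand side is $O(\Lambda^{18}/L)$ for the interval $(\ell_-,\ell_+)$, and $O(s_0/s_*)$ for $(L-\ell_+,L)$. Both tend to zero, so

$$j=\bar\phi(\ell_-)+u+o(1).\tag{4.5}$$

*The region $0<x<\ell_-$.* In this step all integrals are over this region, where $n_W=O(s_0)$ and $p_W=s_*P+O(s_0)$. Since $\hat\phi=0$ on the anode, Poincaré's inequality on horizontal lines gives

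$$s_*\int P\hat\phi^2\le K\ell^2\mathcal P_0\le Ks_0\ell.$$

Test (4.3) with $\zeta^2g$, where $\zeta=(1-x/\ell_-)_+$. Using $(1-e^{\hat\phi-g})g\ge cg^2-K\hat\phi^2$, we find

$$\int\zeta^2\big(|\nabla g|^2+s_*Pg^2\big)\le K(a/\ell+s_0a\ell)\le Ks_0a\ell.$$

On each vertical segment,

$$\max_yg^2\le K\int_0^aPg^2\,dy+2a\int_0^a|\partial_yg|^2\,dy.$$

Hence $\int\zeta^2\max_yg^2\,dx\le K\Lambda^{-2}\ell$. As $g$ is bounded, $\int\max_yg^2\,dx=o(\ell)$. With (4.2) this gives

$$\int|n_We^g-s_0N|=o(s_0\ell).$$

Integrate the second form of (4.4) and replace $n_We^g$ by $s_0N$. Because $n_W\ge cs_0N$, the error is at most $(\mathcal P_0\cdot o(s_0\ell))^{1/2}=o(s_0)$. Dividing by $qs_0$ and using Jensen's inequality, we obtain

$$bj=\frac1q\int_0^aNe^{-\phi(\ell_-,y)}\,dy-1+o(1)\ge e^{-\bar\phi(\ell_-)}-1+o(1).$$

*Conclusion.* Together with (4.5) this shows $j+\log(1+bj)\ge u-o(1)$. Since $j_*+\log(1+bj_*)=u$, it follows that $j\ge j_*-o(1)$. The same estimate applies to the mirrored state $(-u-V_0,p_0,n_0)(L-x,a-y)$, and therefore holds for $I_p$.

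Lemma 4.3 now gives $I/i\ge r'-o(1)>r$. Summing over the $B/a$ cells and using $U^2=L^2/2$, the total current satisfies

$$I\ge(1-o(1))\frac{2qB}{aL}\,j_*=(1-o(1))\,8\beta^2\,j_*\,\frac{|\Omega|}{16\Lambda U^2}.$$

Choosing $\beta$ close to $1/\sqrt8$ and $r'$ close to $r$ completes the proof. ∎

## 5 The Optimal Current

### 5.1 One Dimensional Devices

For $d=1$ the compensating layers cannot lie beside the current path. We recover the classical scaling $E^3/U^2$ as a bound for all profiles, with an additional term caused by the intrinsic density.

**Theorem 5.1.** *Let $d=1$ and assume **A.1–A.4**, $H\ge0$ and $U\ge8u$. With an absolute constant $K$, every design with $I\ge i$ satisfies*

$$I\le K\Big(\lambda^2E^3\frac{u^2}{U^2}+\lambda\delta E^2e^{u/4}\frac uU\Big).$$

*Proof:* Let the anode be the left end point. Then $\phi_0'=-I_n/n_0$ and $\phi_1'=i_n/n_1$. In particular $\int dx/n_0=u/I_n$. Put $z=n_1/n_0$ and $F=V_1'-V_0'$. We have $|F|\le2$, $z=1$ at both end points, and

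$$z'=zF-(i_n+I_nz)/n_0.$$

Let $e_n=i_n+I_n+e^{-H}$ and $d\mu=e_n\,dx/n_0$. Since $n_0p_0\le e^{-2H}$, we have $p_0\,dx\le d\mu$.

Let $A$ be a component of $\{z<1/2\}$ which meets $G=\{z<1/4\}$. On $A$ we have $F'\le p_0-n_0/2$. At its right end point $z'\ge0$, hence $F\ge0$ there. Integration gives

$$\int_An_0\le4+2\mu(A).$$

We claim that $\mu(A)\ge1/10$. If $p_0\le n_0/2$ on $A$, then $F\ge0$ and $z'\ge-e_n/n_0$ on $A$, so $\mu(A)\ge1/4$.

Otherwise $n_0\le\sqrt2e^{-H}$ at some point of $A$. As $|n_0'|\le n_0+I_n$, we have $n_0\le4e_n$ within distance one of this point. Thus $\mu(A)\ge\frac14\min\{1,|A|\}$. Moreover the variation of $z$ on $A$ is at least $1/2$ and at most $|A|+\mu(A)$. These two inequalities prove the claim.

It follows that $\int_Gn_0\le42\mu(\Omega)=42e_nu/I_n$, and so

$$|G|^2\le\int_Gn_0\int_G\frac1{n_0}\le\frac{42e_nu^2}{I_n^2}.$$

Now $\phi_1'=F+\phi_0'-z'/z$, and $z$ has equal values at the ends of each component of $G$. Hence $\int_G\phi_1'\le2|G|$. Outside $G$ we have $\phi_1'\le4i_n/n_0$. Since $\int\phi_1'=U$,

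$$UI_n\le13u\sqrt{e_n}+4ui_n.$$

Add the estimate for holes, and use $i\le I$ and $U\ge8u$. This gives $UI\le52u\sqrt{2I+e^{-H}}$, whence $I\le K(u^2/U^2+e^{-H/2}u/U)$. Undoing the scaling proves the theorem. ∎

### 5.2 Two and Three Dimensional Devices

Let $I_{\max}^{\rm dep}$ denote the supremum (2.3) restricted to depleted designs.

**Theorem 5.2.** *Let $\Omega=(0,L)^d$ with contacts on two opposite faces. Assume **A.4** and $U=EL/\sqrt2$, and fix $u>0$ and $1\le r<e^u-1$.*

*i) Let $\lambda,\delta,L$ be fixed and $E\to\infty$. For $d=2,3$ there is an absolute constant $K$ such that*

$$(1-o(1))I_*\le I_{\max}\le(K+o(1))I_*,\qquad I_{\max}^{\rm dep}=(1+o(1))I_*.$$

*In particular $I_{\max}\asymp E^2/\log E$. For $d=1$, $I_{\max}=O(E)$.*

*ii) Let $d=2,3$, $\Lambda\to\infty$ and $\log U/\Lambda\to\infty$. Then*

$$I_{\max}=(1+o(1))\big(u-\log(1+r)\big)\frac{\lambda^2E^4|\Omega|}{16\,\Lambda\,U^2}.$$

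*Proof:* In both limits $H/\Lambda\to1$, and $EL$ exceeds every power of $\Lambda$. The lower bounds therefore follow from Theorem 4.1.

In Theorem 3.5 the first three terms of $\varepsilon$ are $o(1/\Lambda)$. The last one is $o(1/\Lambda)$ for depleted designs, and for all designs in ii). In i) it is at most $(2+o(1))/\Lambda$, because $\log U/\Lambda\to1/2$. This gives the upper bounds for $d=2,3$. The case $d=1$ follows from Theorem 5.1. ∎

**Remark 5.3.** In physical units, $I_*$ is the current of an ideal diode with saturation current $I_*/r$ in series with the resistance

$$\frac{8\,V_{bi}\,U^2}{\epsilon_s\,\mu_s\,E^4\,|\Omega|},\qquad V_{bi}=2U_T\log\frac{\epsilon_sE^2}{k_BT\,n_i}.$$

Here $\epsilon_s$ is the permittivity, $\mu_s$ the common mobility, $n_i$ the intrinsic density, $k_BT$ the thermal energy and $U_T$ the thermal voltage. The constant is the same for $d=2$ and $d=3$. Wherever Theorem 5.2 identifies it, no three dimensional pattern improves on plane layers to leading order.

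**Remark 5.4.** The sharpness statements are asymptotic and concern $R=0$, and the constants in the error terms have not been optimized. We have not determined whether designs with floating charge can improve on $I_*$ in the limit i). Theorem 5.2 shows that they can gain at most a constant factor.
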